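# Lower bounds for the parental parsimony problem on binary, tree-child networks with few reticulations and many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parental parsimony score problem (PPS) asks for the fewest state changes that explain a character on a phylogenetic network when several lineages may share a branch. For a fixed alphabet it is fixed-parameter tractable in the number $r$ of reticulations. We determine what happens when the alphabet is part of the input. For every fixed $r\ge1$ we compute the score of a binary network on $n$ taxa in time $O(n^{2^r}\log^2 n)$. The exponent $2^r$ cannot be lowered for any $r$, unless satisfiability of CNF formulas of unbounded clause width can be decided exponentially faster than by exhaustive search. Without any complexity assumption, we prove that exact linear programming formulations in which the character enters only the objective can require $n^{2^r-\varepsilon}$ inequalities, for every $\varepsilon>0$. We also show that the PPS parameterized by $r$ is XALP-complete. These lower bounds hold on binary, normal, level-1 networks. On binary, normal, semi-simplex networks the PPS is W[1]-hard in $r$.

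## 1. Introduction

Maximum parsimony rates an evolutionary history by the number of mutations it needs to explain the observed data. Let $\Gamma$ be a set of $n\ge 3$ *taxa* and let $S_p=\{0,1,\dots,p\}$ be an alphabet of *states*. A *character* is a map $C:\Gamma\to S_p$. The *parsimony score* of a rooted tree with leaf set $\Gamma$ is the least number of edges whose ends have different states, taken over all extensions of $C$ to the internal vertices. Fitch's algorithm [8] computes it in polynomial time for every alphabet.

Hybridization turns the history into a network, in which *reticulation vertices* have two parents. The *Softwired Parsimony Score Problem* (SPS) selects one parent for each reticulation so that the resulting tree has minimum score [7]. Under allopolyploidy or incomplete lineage sorting, different descendants of a reticulation may inherit from different parents. The *Parental Parsimony Score Problem* (PPS) of van Iersel, Jones and Scornavacca [11] minimizes over this larger family of trees. Both problems are NP-hard on binary, tree-child networks [7, 11].

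On a binary network with $r$ reticulations, $2^r$ runs of Fitch's algorithm solve the SPS, whatever the alphabet. In contrast, the parameterized algorithms for the PPS are exponential in the number of states. Those of van Iersel et al. [11] combine $p$ with the reticulation number or the level. Scornavacca and Weller [18] obtain time $2^{O(pt)}n^{O(1)}$ for treewidth $t$.

Frohn [9] also fixes the alphabet in his study of the PPS on tree-child networks. He uses this assumption in a subproblem, the $(k,l)$-PPS, in which $l$ lineages enter the root of a tree. His Fitch-type algorithm for it enumerates $l$-element sets of states. He further gives an integer program for the PPS, asks for better relaxations, and proposes a parameterized analysis in terms of the density and depth of reticulations.

In this article we show how far such methods can be improved when the alphabet is part of the input. The obstacle is that $r$ reticulations on one path send $2^r$ lineages into the tree below them, and a tree can test whether the states of these lineages form a hitting set. After preliminaries in Section 2, we construct such trees in Section 3 and derive the following results.

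- In Section 4 we show that running time $O(n^{2^r-\varepsilon})$, for any single $r\ge1$, would beat exhaustive search for CNF satisfiability by an exponential factor. Time $O(n^{2^r-1-\varepsilon})$ for some $r\ge2$ would do so for arbitrary Boolean formulas. We also prove that the PPS is XALP-complete in $r$, and W[1]-hard in $r$ on the semi-simplex networks studied in [9].
- In Section 5 we prove an unconditional bound of $n^{2^r-\varepsilon}$ on the size of exact linear programs whose constraints do not depend on the character. It applies to every such strengthening of the formulation in [9].
- In Section 6 we compute the score in time $O(n^{2^r}\log^2n)$ for fixed $r$, which matches the first bound. For reticulation depth $d$ the exponent drops to $(r-d+1)2^d$.

Section 7 lists open questions.

## 2. Preliminaries

In this section we fix notation and give the descriptions of the PPS that our proofs use. We write $[k]=\{1,\dots,k\}$, and logarithms have base two.

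A *binary phylogenetic network* $N$ of $\Gamma$ is a directed acyclic graph with a single root $\rho$, which has out-degree two. Every other vertex is a *tree vertex* (in-degree one, out-degree two), a *reticulation* (in-degree two, out-degree one) or a *leaf* (in-degree one, out-degree zero). The leaves are identified with $\Gamma$. All our networks are binary.

We call $N$ *tree-child* if every internal vertex has a child that is not a reticulation. It is *normal* if, in addition, no parent of a reticulation is an ancestor of the other parent. It is *level-1* if its undirected cycles are vertex-disjoint. The *reticulation depth* is the largest number of reticulations on a directed path, and networks of depth one are *semi-simplex*.

The tree $\mathrm{MUL}(N)$ of Huber and Moulton [10] has a vertex for each directed path of $N$ that starts in $\rho$. The children of a path are its extensions by one edge. We call the paths ending in $v$ the *copies* of $v$ and denote their number by $\pi(v)$. A phylogenetic tree of $\Gamma$ is *parentally displayed* by $N$ if a subdivision of it is a subgraph of $\mathrm{MUL}(N)$, with each taxon mapped to one of its copies.

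**Problem 1 (PPS).** Given $N$ and $C:\Gamma\to S_p$, compute the minimum parsimony score $\mathrm{OPT}(N,C)$ of a tree parentally displayed by $N$.

Unused states can be dropped, so we assume $1\le p\le n$. In statements about complexity classes, we ask whether $\mathrm{OPT}(N,C)$ is at most a given integer.

A *labelling* of a forest assigns a state to each vertex. A *change* is an edge whose ends have different states, and it is a *change to $a$* if its head has state $a$. We will use two standard facts about trees.

- **(F1)** A labelling that uses $m$ states has at least $m-1$ changes.
- **(F2)** If each of $m\ge1$ vertex-disjoint subtrees is labelled with a single state, then the labelling extends to the whole tree with at most $m-1$ changes. To see this, grow the subtrees until they partition the vertices.

A labelling of $\mathrm{MUL}(N)$ is *feasible* if every taxon $x$ has a copy with state $C(x)$.

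**Lemma 1.** *$\mathrm{OPT}(N,C)$ is the minimum number of changes of a feasible labelling of $\mathrm{MUL}(N)$.*

*Proof.* Embed an optimally labelled, parentally displayed tree in $\mathrm{MUL}(N)$. Give each subdivision vertex the state of its parent. Give each vertex outside the embedding the state of the nearest vertex inside it. No change is added.

Conversely, take a feasible labelling and choose a correctly labelled copy of each taxon. The smallest subtree containing these copies is a subdivision of a parentally displayed tree. Suppressing its subdivision vertices adds no change. ∎

A *lineage function* $\lambda$ assigns a subset of $S_p$ to each internal vertex. Given $C$, we put $\lambda(x)=\{C(x)\}$ on the leaves. We require
$$|\lambda(\rho)|=1\qquad\text{and}\qquad|\lambda(v)|\le\sum_{(u,v)\in E(N)}|\lambda(u)|\quad\text{for all }v\ne\rho .$$
These conditions do not depend on $C$. The *weight* of $\lambda$ is
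$$W(\lambda,C)=\sum_{v\neq\rho}\Big|\lambda(v)\setminus\bigcup_{(u,v)\in E(N)}\lambda(u)\Big|.$$

**Proposition 1** ([11]; see also [9, Proposition 1]). *For a binary network $N$, $\mathrm{OPT}(N,C)$ is the minimum of $W(\lambda,C)$ over all lineage functions $\lambda$.*

The $(1,l)$-PPS of [9] is this minimization with the root condition relaxed to $|\lambda(\rho)|\le l$. For a tree $T$ with a character and a tuple $s\in S_p^l$, take $l$ disjoint copies of $T$ and give the root of the $i$-th copy state $s_i$. Let $F_T(s)$ be the minimum number of changes over all completions in which every leaf of $T$ has its own state in at least one copy.

**Lemma 2.** *The optimal value of the $(1,l)$-PPS on a tree $T$ is $\min_s F_T(s)$.*

*Proof.* View a labelling of the $l$ copies as a tuple at each vertex. Given $\lambda$, choose a root tuple containing $\lambda(\rho)$ and proceed downwards. On an edge $(u,v)$, keep one coordinate for each state of $\lambda(v)\cap\lambda(u)$, and write the states of $\lambda(v)\setminus\lambda(u)$ into other coordinates. This is possible because $|\lambda(v)|\le l$, and it creates at most $W(\lambda,C)$ changes.

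Conversely, given the tuples, let $l'=\min\{l,p+1\}$. Let $\lambda(\rho)$ be an $l'$-set containing the root states. For an internal vertex $v$ with parent $u$, take the states at $v$ and add elements of $\lambda(u)$ until there are $l'$. On every edge $(u,v)$, each state of $\lambda(v)\setminus\lambda(u)$ occurs in the tuple of $v$ but not in that of $u$. So it accounts for a change. ∎

## 3. Encoding hitting set constraints in binary phylogenetic networks

In this section we develop the construction behind all our lower bounds. We first build trees that test the lineages entering them, and then connect several such trees through a network.

### 3.1. Filter trees

A *caterpillar* is a rooted binary tree whose internal vertices form a directed path. We list its leaves from top to bottom, so that the last two share a parent.

Let $U$ be a set of at least two non-zero states and let $\mathcal H$ be a non-empty family of subsets of $U$. Let $G_0$ be a caterpillar with one leaf for each state of $U$. For $H\in\mathcal H$, let $G_H$ be a caterpillar whose leaves carry, in this order,
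$$\text{the states of }H,\qquad 0,\quad 0,\qquad\text{the states of }U\setminus H .$$
The *filter tree* $T(U,\mathcal H)$ is obtained from any binary tree with $|\mathcal H|+1$ leaves by identifying those leaves with the roots of the caterpillars.

For example, let $U=\{1,2,3\}$ and $H=\{3\}$, so that $G_H$ reads $3,0,0,1,2$. Two lineages entering with states $1$ and $3$ need two changes, because the second can turn into $0$ after passing the first leaf. Two lineages entering with states $1$ and $2$ need three.

**Proposition 2.** *Let $T=T(U,\mathcal H)$, let $l\le|U|$, and put $\kappa=(|\mathcal H|+1)(|U|-l)+|\mathcal H|$. Then $F_T(s)\ge\kappa$ for every $l$-tuple $s$. Equality holds if and only if the entries of $s$ are distinct elements of $U$ and every set of $\mathcal H$ contains one of them.*

*Proof.* Consider the $l$ copies of a caterpillar whose leaves carry $m$ different states. Each of these states either occurs at one of the $l$ roots or requires a change to it. So there are at least $m-l$ changes. If there are exactly $m-l$, then

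> $(\ast)$ the roots carry $l$ distinct leaf states, there is exactly one change to each other leaf state, and there is no further change.

We have $m=|U|$ for $G_0$ and $m=|U|+1$ for each $G_H$. Summing gives $F_T(s)\ge\kappa$.

Suppose that equality holds. Then no change occurs above the caterpillars, so each of them has root tuple $s$ and satisfies $(\ast)$. For $G_0$ this says that the entries of $s$ are distinct elements of $U$.

Assume that all entries lie in $U\setminus H$ for some $H\in\mathcal H$. The copies of $G_H$ contain no change to $s_i$. Hence the leaf with state $s_i$ is correctly labelled in the $i$-th copy, and the whole path from the root to this leaf has state $s_i$ in that copy. This path contains the parents of both $0$-leaves. As this holds for every $i$, no copy of either parent has state $0$. Thus there are two changes to $0$, contradicting $(\ast)$.

Conversely, let $s$ have the stated properties. Start by labelling the whole $i$-th copy of $T$ with $s_i$. For each $H$, choose $i$ with $s_i\in H$. In the $i$-th copy of $G_H$, relabel with $0$ the subtree rooted at the parent of the first $0$-leaf. This costs one change and does not affect the leaf with state $s_i$. In each caterpillar, only the $|U|-l$ leaves with states in $U\setminus\{s_1,\dots,s_l\}$ now lack a correct copy. Relabelling one copy of each gives $\kappa$ changes in total. ∎

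By Lemma 2, the $(1,l)$-PPS on $T(U,\mathcal H)$ has value $\kappa$ exactly when $\mathcal H$ has a hitting set of size $l$. Hitting Set is W[2]-hard in the solution size [5]. So for unrestricted alphabets, the $(1,l)$-PPS on trees is W[2]-hard in $l$.

### 3.2. Connecting filter trees

A *constraint system* consists of the following data.

1. A network $N_0$, the *skeleton*. Some of its leaves are *ports*, and the other $z$ leaves are *plain*.
2. A set $J$ of *variables* with pairwise disjoint, non-empty *domains* $D_j$ of non-zero states.
3. For each port $y$, a *scope* $J_y\subseteq J$ with $|J_y|=\pi(y)\ge2$. Every variable lies in some scope.
4. For each port $y$, a family $\mathcal H_y$ of subsets of $U_y=\bigcup_{j\in J_y}D_j$. This family always includes the sets $D_j$ for $j\in J_y$, so later we list only its other members.

The system is *satisfiable* if there are values $a_j\in D_j$ such that, for every port $y$, the set $\{a_j:j\in J_y\}$ meets all members of $\mathcal H_y$.

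A *routing* assigns, for each port $y$, the copies of $y$ bijectively to the variables in $J_y$. Let $R_j$ be the smallest subtree of $\mathrm{MUL}(N_0)$ containing all copies assigned to $j$. We require the trees $R_j$ to be pairwise vertex-disjoint. By minimality, they contain no copy of a plain leaf.

We turn a constraint system into an instance $(N,C)$ as follows. Each plain leaf receives a new state of its own. Put $M=|J|+1$ and replace each port $y$ by a binary tree with $M$ leaves. Identify each of these leaves with the root of a separate filter tree $T(U_y,\mathcal H_y)$. We call these $M$ trees the *filters of $y$*.

The network $N$ has the same reticulation number and depth as $N_0$, and it is normal or level-1 whenever $N_0$ is. Its number of taxa is
$$n=z+M\sum_y\big(|U_y|+|\mathcal H_y|(|U_y|+2)\big).\tag{1}$$
Let $\kappa_y$ be the bound of Proposition 2 for $U_y$, $\mathcal H_y$ and $l=\pi(y)$.

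**Proposition 3.** *A constraint system with a routing is satisfiable if and only if*
$$\mathrm{OPT}(N,C)\le z+|J|-1+M\sum_y\kappa_y .$$

*Proof.* We use Lemma 1. Deleting all copies of non-root vertices of filters from $\mathrm{MUL}(N)$ leaves a tree, which we call the *upper tree*. In a feasible labelling, the $\pi(y)$ copies of a filter of $y$ together contain at least $\kappa_y$ changes. Call the filter *tight* if they contain exactly $\kappa_y$.

Suppose that the values $a_j$ satisfy the system. In the upper tree, give state $a_j$ to $R_j$ and to everything below the port copies assigned to $j$. Give one copy of each plain leaf its state. By (F2), this extends to the upper tree with at most $z+|J|-1$ changes. By Proposition 2, it extends further so that all filters are tight.

Conversely, take a feasible labelling within the stated bound. By (F1), the plain leaves force at least $z-1$ changes in the upper tree. So at most $|J|<M$ filters are not tight, and every port has a tight filter. The root states of a tight filter of $y$ meet $D_j$ for every $j\in J_y$. Hence the upper tree uses a state from every domain.

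On the other hand, the upper tree has at most $z+|J|-1$ changes, so it uses at most $z+|J|$ states. It therefore uses exactly one state $a_j$ from each domain $D_j$. The root states of a tight filter of $y$ are then $\{a_j:j\in J_y\}$, and they meet every member of $\mathcal H_y$. ∎

We will use two level-1 skeletons.

The *chain* $N_r$ has, for each $i\in[r]$, the edges
$$(t_i,u_i),\quad(t_i,v_i),\quad(u_i,h_i),\quad(v_i,h_i),\quad(h_i,t_{i+1}),$$
and a plain leaf attached to each $u_i$ and each $v_i$. It is normal and level-1, and its reticulations are $h_1,\dots,h_r$. Its bottom leaf $t_{r+1}$ has $2^r$ copies.

Next, let $B$ be a rooted tree with at least one edge and at most two children per node. Subdivide each edge $e$ of $B$ and attach a port $y_e$ to the new vertex. Add a plain leaf to each node with exactly one child, and regard the leaves of $B$ as plain. Identifying the root of this expanded tree with $t_{r+1}$ gives the skeleton $N_r(B)$.

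The tree $\mathrm{MUL}(N_r(B))$ contains $2^r$ disjoint copies of the expanded tree, which we call *layers*. For a node $i$ of $B$, consider the smallest subtree containing the ports of the edges at $i$. It uses only these ports, their parents and possibly $i$. Consequently,

> $(\ast\ast)$ within one layer, the subtrees of distinct, non-adjacent nodes of $B$ are disjoint.

## 4. Running time lower bounds for the parental parsimony problem on binary, normal phylogenetic networks

In this section we apply Proposition 3, first with a fixed number of reticulations and then with this number as a parameter.

### 4.1. A fixed number of reticulations

The *CNF-SAT hypothesis* [4] states that there is no $\delta>0$ for which satisfiability of CNF formulas with $\nu$ variables and size $\sigma$ can be decided in time $2^{(1-\delta)\nu}\sigma^{O(1)}$. The clause width is unrestricted here. Recent preprints report refutations of the Exponential Time Hypothesis and of its strong form for fixed clause width. We use neither, and the CNF-SAT hypothesis is listed as open in [13, 14]. The corresponding hypothesis for arbitrary Boolean formulas, with gates of fan-in at most two, is weaker still.

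The grouping of variables in the next proof follows the reduction of Pătraşcu and Williams [16] to Dominating Set.

**Theorem 1.** *Fix $r\ge1$ and $0<\varepsilon<1$, and let $l=2^r$. Consider the PPS with unrestricted alphabet on binary, normal, level-1 networks with $r$ reticulations.*

1. *If it can be solved in time $O(n^{l-\varepsilon})$, then CNF satisfiability can be decided in time $2^{(1-\varepsilon/l)\nu}\sigma^{O(1)}$.*
2. *If $r\ge2$ and it can be solved in time $O(n^{l-1-\varepsilon})$, then satisfiability of arbitrary Boolean formulas can be decided in time $2^{(1-\varepsilon/(l-1))\nu}\sigma^{O(1)}$.*

*Proof.* 1. Split the Boolean variables into $l$ groups of size at most $\lceil\nu/l\rceil$. Let $J=[l]$, and let $D_j$ contain one state for each assignment of group $j$. Take the skeleton $N_r$ with the single port $t_{r+1}$ and scope $J$. Any bijection between $J$ and the copies of the port is a routing. For each clause, include the set of all group assignments that make one of its literals true.

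The system is satisfiable exactly when the formula is. By (1), the instance has $n\le2^{\nu/l}\sigma^{O(1)}$ taxa, and it can be built within the same time bound. Proposition 3 gives the claim.

2. Let $B$ be the tree of the formula, rooted at its output gate, and take the skeleton $N_r(B)$. Split the Boolean variables into $l-1$ groups of size at most $\lceil\nu/(l-1)\rceil$. For $j\le l-2$, introduce a variable $g_j$ whose values are the assignments of group $j$.

For each node $i$ of $B$, introduce a variable $b_i$. A value of $b_i$ consists of an assignment of group $l-1$ together with truth values for $i$ and its children. If $i$ is a gate, these truth values must be consistent with it. If $i$ is the output, its value must be true.

The port of an edge $(i,i')$ has scope $\{g_1,\dots,g_{l-2},b_i,b_{i'}\}$. Route $g_j$ in layer $j$. Route $b_i$ in layer $l-1$ or $l$, according to the parity of the depth of $i$. By $(\ast\ast)$, this is a routing. At the port of $(i,i')$ we impose two conditions:

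- $b_i$ and $b_{i'}$ agree on group $l-1$ and on the truth value of $i'$;
- if $i'$ is an input, then its truth value in $b_{i'}$ equals the value of its Boolean variable, as stored in some $g_j$ or in $b_i$.

These are at most $\nu+2$ equations, each between a bit $\beta$ stored by one variable and a bit $\beta'$ stored by another. If the two domains are $D$ and $D'$, the equation is expressed by the two sets
$$\{a\in D:\beta(a)=c\}\cup\{a'\in D':\beta'(a')\ne c\},\qquad c\in\{0,1\}.$$

Since $B$ is connected, satisfying values describe a single assignment of all Boolean variables together with a correct evaluation of the formula to true. Conversely, every satisfying assignment yields such values. By (1), the size and construction time are at most $2^{\nu/(l-1)}\sigma^{O(1)}$, and Proposition 3 gives the claim. ∎

The filter tree in part 1 can be built for every integer $l\ge2$. By Lemma 2 and Proposition 2, the CNF-SAT hypothesis therefore also excludes time $O(n^{l-\varepsilon})$ for the $(1,l)$-PPS on trees with unrestricted alphabet.

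### 4.2. The number of reticulations as a parameter

The class XALP of Bodlaender et al. [1] consists of the parameterized problems solvable by a nondeterministic Turing machine with an auxiliary stack in time $f(k)m^{O(1)}$ and work space $f(k)\log m$. Here $m$ is the input size, $k$ is the parameter and $f$ is computable. Hardness for XALP implies hardness for every class W[$t$].

An instance of *Tree-Chained Multicolour Clique* consists of a binary tree $B$, a parameter $k$, and a graph with vertex classes $V_{i,j}$ for $i\in V(B)$ and $j\in[k]$. One must choose a vertex from each class so that the choices from distinct classes $V_{i,j}$ and $V_{i',j'}$ are adjacent whenever $i=i'$ or $ii'\in E(B)$. This problem is XALP-complete under reductions that use space $f(k)+O(\log m)$ [1, Theorem 6].

**Theorem 2.** *Let the alphabet be unrestricted and let the parameter be the number of reticulations.*

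1. *The PPS on binary networks is XALP-complete. Hardness holds on normal, level-1 networks.*
2. *The PPS on binary, normal, semi-simplex networks is W[1]-hard.*

*Proof.* In both reductions the domains are disjoint copies of vertex sets of a graph. To force the values from two domains $D$ and $D'$ to be adjacent, we use the sets
$$(D\setminus\{a\})\cup\{a'\in D':a'\text{ is adjacent to }a\},\qquad a\in D.\tag{2}$$

1. Take an instance of Tree-Chained Multicolour Clique with non-empty classes. By adding singleton classes adjacent to all other vertices, we may assume that $B$ has an edge and that $2k=2^r$ for an integer $r$.

Use the skeleton $N_r(B)$ and a variable $(i,j)$ with domain $V_{i,j}$. The port of an edge $ii'$ has as its scope the $2k$ variables of $i$ and $i'$, and it receives the sets (2) for every two of them. Route $(i,j)$ in layer $j$ if $i$ has even depth, and in layer $k+j$ otherwise. By $(\ast\ast)$, this is a routing.

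The system is satisfiable exactly for the yes-instances, so Proposition 3 gives a reduction. The network, the character and the bound can be written out with a constant number of counters and pointers into the input. Hence the reduction meets the space requirement.

For membership, we guess a feasible labelling of $\mathrm{MUL}(N)$. Every vertex has at most $2^r$ copies. First guess and store the states of all copies of all reticulations, listing the copies reached through the first parent before the others. This takes $O(r2^r\log m)$ bits.

Deleting the edges that enter reticulations leaves a forest. Traverse it depth-first and guess the states of the copies of each remaining vertex. Whenever a second child is pending, push the current vertex and its tuple onto the stack. At each leaf, check feasibility. Add the changes on all edges to one counter, using the stored tuples for the edges that enter reticulations. By Lemma 1, comparing the counter with the given integer decides the problem.

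2. We reduce from Clique, which is W[1]-hard in the clique size $k$ [5]. Take a binary tree with plain leaves $x_1,\dots,x_k$. For each pair $i<j$, subdivide the edges entering $x_i$ and $x_j$. Make the two new vertices the parents of a new reticulation, whose child is a port $y_{ij}$. This skeleton is normal and semi-simplex, and it has $\binom k2$ reticulations.

Let $J=[k]$, and let each domain be a copy of the vertex set of the input graph. The port $y_{ij}$ has scope $\{i,j\}$ and receives the sets (2). Assign to $i$ the copy of $y_{ij}$ reached through the subdivided edge above $x_i$, and assign the other copy to $j$. Different variables use different subdivided edges, so this is a routing. The system is satisfiable exactly when the graph has a $k$-clique, and Proposition 3 applies. ∎

## 5. An unconditional lower bound for linear programming formulations of the parental parsimony problem

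In this section we obtain the exponent $2^r$ without a complexity assumption. We consider linear programs in which the instance enters only through the objective, as in [2, 3].

Fix $N$ and $p$. An *exact formulation* is a polyhedron $P$ of any dimension, together with a point $w_\lambda\in P$ for each lineage function $\lambda$ and an affine function $\varphi_C$ for each character $C:\Gamma\to S_p$, such that
$$w_\lambda\text{ minimizes }\varphi_C\text{ over }P\iff W(\lambda,C)=\mathrm{OPT}(N,C).$$
Its *size* is the number of inequalities describing $P$. Equations are not counted.

In the integer program of [9, Formulation 3], the character occurs only in the constraints $c_v\ge1-a_u^{C(v)}$ for leaves $v$ with parent $u$. These can be removed by writing $1-a_u^{C(v)}$ for $c_v$ in the objective. Every lineage function then gives a feasible point of value $W(\lambda,C)$. Suppose that we add variables and valid inequalities, independently of $C$, until the LP relaxation has no gap for any character. The result is an exact formulation.

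We bound the size by the rectangle covering method of Yannakakis [20], as applied to unique disjointness by Fiorini et al. [6]. To reach the full exponent we use a lopsided version of disjointness (compare [15]). The induction below adapts that of Kaibel and Weltge [12].

Let $Q\ge2$ be a power of two. For $\alpha\in[Q]^k$ and a tuple $Z=(Z_1,\dots,Z_k)$ of subsets of $[Q]$, a *miss* of $(\alpha,Z)$ is an index $i$ with $\alpha_i\notin Z_i$. A product set $\mathcal A\times\mathcal Z$ of such pairs is *valid* if none of its pairs has exactly one miss.

**Lemma 3.** *A valid product set contains at most $\big((1+\log Q)2^Q\big)^k$ pairs without a miss.*

*Proof.* Let $\mu_k$ be the maximum number of such pairs, so $\mu_0=1$. Let $\mathcal A\times\mathcal Z$ be valid, with $k\ge1$. For tuples $\alpha'$ and $Z'$ of length $k-1$, put
$$\mathcal A(\alpha')=\{b:(\alpha',b)\in\mathcal A\},\qquad\mathcal Z(Z')=\{Y:(Z',Y)\in\mathcal Z\}.$$
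For $Y\subseteq[Q]$ and $b\in[Q]$, define
$$\mathcal R_Y=\{\alpha':\mathcal A(\alpha')\cap Y\ne\emptyset\}\times\{Z':Y\in\mathcal Z(Z')\},$$
$$\mathcal R'_b=\{\alpha':b\in\mathcal A(\alpha')\}\times\{Z':b\in Y\text{ for some }Y\in\mathcal Z(Z')\}.$$
Every pair in one of these sets extends to a pair of $\mathcal A\times\mathcal Z$ with no miss at index $k$. So all these sets are valid.

Consider a pair $(\alpha',Z')$ without a miss for which $a=|\mathcal A(\alpha')|$ and $c=|\mathcal Z(Z')|$ are positive. By validity, $\mathcal A(\alpha')\subseteq Y$ for every $Y\in\mathcal Z(Z')$. Hence the pair has $ac$ extensions in $\mathcal A\times\mathcal Z$, it lies in $c$ of the sets $\mathcal R_Y$, and it lies in $a$ of the sets $\mathcal R'_b$. Moreover, $c\le2^{Q-a}$. So either $a\le\log Q$ or $c\le2^Q/Q$. In both cases
$$ac\le c\log Q+a\,2^Q/Q .$$
Summing over all such pairs $(\alpha',Z')$ gives
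$$\mu_k\le(\log Q)\,2^Q\mu_{k-1}+(2^Q/Q)\,Q\,\mu_{k-1}=(1+\log Q)\,2^Q\mu_{k-1}.\qquad∎$$

**Theorem 3.** *Fix $r\ge1$ and $0<\varepsilon<1$. For infinitely many $n$ there are a binary, normal, level-1 network $N$ with $n$ taxa and $r$ reticulations, and an integer $p\le n$, such that every exact formulation for $N$ and $p$ has size at least $n^{2^r-\varepsilon}$.*

*Proof.* Let $l=2^r$ and fix a power of two $Q$ with $(2+2\log Q)^l\le Q^{\varepsilon/2}$. For an integer $t\ge1$, put $k=lt$ and split $[k]$ into $l$ blocks of size $t$. Let $D_j$ contain one state for each map from block $j$ to $[Q]$, and let $U=\bigcup_jD_j$. For $\alpha\in[Q]^k$, let $A_\alpha\subseteq U$ be the set of its $l$ restrictions to the blocks.

*The network.* In the chain $N_r$, replace the bottom leaf by a binary tree with one port and one plain leaf $x_a$ for each $a\in U$. Thus $z=2r+|U|$. The port has scope $J=[l]$. For $i<i'$ in $[k]$ and $b,b'\in[Q]$, it receives the set $H(i,i',b,b')$ of all elements of $U$ that map $i$ to a value other than $b$ or map $i'$ to a value other than $b'$. The set $A_\alpha$ meets it exactly when $(\alpha_i,\alpha_{i'})\ne(b,b')$.

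Let $(N,C)$ be the instance of Section 3.2, which has $M=l+1$ filters. Add one new state $\omega$ to its alphabet. The alphabet then has $2|U|+2r+2\le n$ states. By (1), $n=O(t^2Q^t)$.

*The characters.* Let $Z$ be a tuple of $k$ subsets of $[Q]$. Call $a\in U$ *marked* if $a(i)\notin Z_i$ for some $i$ in its block. Call $H(i,i',b,b')$ *muted* if $b\in Z_i$ or $b'\in Z_{i'}$. The sets $D_j$ are never muted. Then $A_\alpha$ meets all sets that are not muted if and only if $(\alpha,Z)$ has at most one miss.

We obtain a character $C_Z$ from $C$ by two modifications:

- for each marked $a$, the leaf $x_a$ gets state $a$;
- in every caterpillar of a muted set, the second $0$-leaf gets state $\omega$.

The plain leaves still have pairwise distinct states. Let $\kappa_Z$ be the bound of Proposition 2 plus the number of muted sets, and put $K_Z=z+l-2+M\kappa_Z$.

**Claim 1:** $\mathrm{OPT}(N,C_Z)\ge K_Z$.

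A muted caterpillar carries $|U|+2$ states, so its copies contain at least $|U|+2-l$ changes. Hence every filter costs at least $\kappa_Z$. If a filter costs exactly $\kappa_Z$, then the equality argument of Proposition 2 applies to $G_0$ and to all caterpillars that are not muted. Its root states therefore form a set $A_\alpha$ such that $(\alpha,Z)$ has at most one miss.

Suppose that some filter costs exactly $\kappa_Z$. At most one of its $l$ root states is marked, so at most one of them is the state of a plain leaf. The upper tree then uses at least $z+l-1$ states, and (F1) gives the claim. Otherwise the total cost is at least $(z-1)+M(\kappa_Z+1)>K_Z$.

**Claim 2:** *For each $\alpha$ there is a lineage function $\lambda_\alpha$, independent of $Z$, such that $W(\lambda_\alpha,C_Z)=K_Z+1-m$ whenever $(\alpha,Z)$ has $m\in\{0,1\}$ misses.*

Write $A_\alpha=\{a_1,\dots,a_l\}$. On the chain, give $t_i,u_i,v_i$ the set $\{a_1,\dots,a_{2^{i-1}}\}$ and give $h_i$ the set $\{a_1,\dots,a_{2^i}\}$. These vertices have total weight $l-1$.

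Give all other internal vertices the set $A_\alpha$, with one exception. In each caterpillar $G_H$ with $A_\alpha\cap H\ne\emptyset$, replace one element of $A_\alpha\cap H$ by $0$ at the parent of the first $0$-leaf and at all internal vertices below it.

The caterpillar $G_0$ has weight $|U|-l$. A set that is not muted is met by $A_\alpha$, so its caterpillar has weight $|U|-l+1$. A muted caterpillar has weight $|U|-l+2$: it pays once for $0$ and once for $\omega$, whether or not $A_\alpha$ meets its set. Thus each filter has weight $\kappa_Z$. Exactly $m$ elements of $A_\alpha$ are marked, so the plain leaves have weight $z-m$. Adding these contributions proves the claim.

By the two claims, $\lambda_\alpha$ is optimal for $C_Z$ whenever $(\alpha,Z)$ has exactly one miss. Call $(\alpha,Z)$ *clean* if it has no miss and $Z\ne([Q],\dots,[Q])$. For a clean pair, we can change one coordinate of $\alpha$ to produce exactly one miss. So $\mathrm{OPT}(N,C_Z)=K_Z$, and $\lambda_\alpha$ is not optimal. The number of clean pairs is
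$$(Q2^{Q-1})^k-Q^k\ge\tfrac12(Q2^{Q-1})^k .$$

Now take an exact formulation. By Proposition 1, the minimizers of $\varphi_{C_Z}$ form a non-empty face of $P$. This face consists of the points of $P$ at which a certain set $I_Z$ of the inequalities is tight. For each inequality $e$, consider
$$\{\alpha:e\text{ is strict at }w_{\lambda_\alpha}\}\times\{Z:e\in I_Z\}.$$
This product set is valid, because a pair with exactly one miss has $w_{\lambda_\alpha}$ on the face. Every clean pair lies in one of these product sets, because its point is off the face. By Lemma 3, the number of inequalities is at least
$$\frac12\left(\frac{Q}{2+2\log Q}\right)^{lt}\ge\frac12\,Q^{t(l-\varepsilon/2)}.$$
Since $n=O(t^2Q^t)$, this exceeds $n^{l-\varepsilon}$ for all sufficiently large $t$. ∎

## 6. A matching exact algorithm for the parental parsimony problem on binary phylogenetic networks

In this section we show that the exponent in Theorem 1 is attained on all binary networks. We use dynamic programming in the manner of Sankoff [17], with tables indexed by tuples of states. Rewriting a table at every vertex would cost one factor of $n$ too many, so we first show how to update only a small part of it. Hidden constants depend on $r$ and on the tuple length $m$.

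Let $A$ be an alphabet of size $q\ge2$ that contains a *blank* state $\ast$. For $s,s'\in A^m$, write $s'\preceq s$ if $s'$ arises from $s$ by making zero or more entries blank. Call $g:A^m\to\mathbb Z$ *monotone* if $s'\preceq s$ implies $g(s')\ge g(s)$.

To *relax* coordinate $i$ means to replace $g(s)$ by
$$\min\Big\{g(s),\ 1+\min_{a\in A}g(s[i\leftarrow a])\Big\},$$
where $s[i\leftarrow a]$ is $s$ with its $i$-th entry replaced by $a$. Relaxing several coordinates in turn allows each of them to change at cost one.

**Lemma 4.** *A monotone function $g$ can be stored in time $O(q^m\log q)$ so that it can be evaluated in constant time and supports any sequence of the following operations:*

1. *relaxing a coordinate, in time $O(q^{m-1}\log q)$;*
2. *adding a monotone function $\phi$, in time $O(|A'|q^{m-1}\log q)$, provided that $\phi$ can be evaluated in constant time and is constant on the tuples with no entry in a given non-empty set $A'\subseteq A\setminus\{\ast\}$.*

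*Proof.* We keep an integer $c$ and an array $h$ with
$$g(s)=c+\min_{s'\preceq s}h(s').$$
Initially $c=0$ and $h=g$. Every function of this form is monotone. For each axis-parallel line of $A^m$, we keep the entries of $h$ in a balanced tree that reports their minimum. Changing one entry of $h$ takes time $O(\log q)$.

To relax coordinate $i$, consider each line in direction $i$. Let $\mu$ be its minimum and let $s$ be its tuple with $s_i=\ast$. Replace $h(s)$ by $\min\{h(s),1+\mu\}$. This is correct because, for every tuple $s$, the value $\min_ag(s[i\leftarrow a])-c$ is the least minimum of a line in direction $i$ through some $s'\preceq s$.

To add $\phi$, let $\phi_0=\phi(\ast,\dots,\ast)$. For each $s$ with an entry in $A'$, compute $g(s)+\phi(s)-c-\phi_0$. Then write these values into $h$ and increase $c$ by $\phi_0$. There are at most $m|A'|q^{m-1}$ such tuples.

With the new $c$ and $h$ and the old $g$, all $s'\preceq s$ satisfy
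$$c+h(s')\ge g(s')+\phi(s')\ge g(s)+\phi(s).$$
If $s$ has an entry in $A'$, then $s'=s$ gives equality. Otherwise no $s'\preceq s$ was rewritten, and the old minimizer gives equality. ∎

**Theorem 4.** *Fix $r\ge d\ge1$ and let $L=(r-d+1)2^d$. For a binary network with $r$ reticulations and reticulation depth $d$, the value $\mathrm{OPT}(N,C)$ can be computed in time $O(np^{L-1}\log^2n)$. In particular, it can be computed in time $O(n^{2^r}\log^2n)$.*

*Proof.* We add the unused state $\ast$ to the alphabet. This does not affect the minimum in Lemma 1.

Let the *core* consist of all vertices from which a reticulation can be reached, including the reticulations. The sinks of the core are reticulations. A path through $d$ reticulations shows that at least $d-1$ reticulations are not sinks. Also, every vertex has at most $2^d$ copies. So the copies of core vertices form a subtree of $\mathrm{MUL}(N)$ with at most $L$ leaves.

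*Outside the core.* Let $w$ lie outside the core. Its descendants form a tree, say with $n_w$ leaves, and all of them have $m=\pi(w)\le L$ copies. For a tuple $s$ of states on the copies of the parent of $w$, let $\Phi_w(s)$ be the minimum number of changes on the copies of this tree and of its entering edge, subject to feasibility for its leaves.

If $w$ is a leaf, then $\Phi_w(s)$ is $0$ when $C(w)$ occurs in $s$, and $1$ otherwise. If $w$ has children $w_1$ and $w_2$, then $\Phi_w$ arises from $\Phi_{w_1}+\Phi_{w_2}$ by relaxing all coordinates.

Suppose that $s_i$ occurs on no leaf below $w$. In an optimal labelling, we may give any other state to the maximal connected set of vertices of state $s_i$ that contains the $i$-th copy of the parent. This preserves feasibility and adds no change. Hence $\Phi_w$ is monotone, and it treats all states absent from its leaves like $\ast$.

Partition the vertices outside the core into heavy paths [19], by joining each internal vertex to a child with the most leaves. Process these paths bottom-up. On a path with top vertex $w$, it suffices to use $\ast$ and the states below $w$, so $q\le\min\{n_w,p+1\}+1$. Store the function of the leaf at the end of the path and move upwards. At each vertex, add the function of the child off the path and relax all coordinates. Finally, tabulate $\Phi_w$.

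A child $w'$ off the path is the top of an earlier path, and we take as $A'$ the at most $n_{w'}$ states below it. A lookup array that is set and cleared in time $O(n_{w'})$ translates between the two alphabets. The numbers $n_{w'}$ sum to less than $n_w$. By Lemma 4, the path takes time $O(n_wp^{m-1}\log n)$. Each leaf lies below the tops of $O(\log n)$ heavy paths, so this phase takes time $O(np^{L-1}\log^2n)$.

*Inside the core.* Process the core vertices so that children come before parents. The *frontier* consists of the topmost copies of processed vertices in $\mathrm{MUL}(N)$. These are pairwise incomparable, so there are at most $L$ of them. If a taxon descends from a processed vertex, then all its copies lie below the frontier.

We maintain the function $g$ that maps states on the frontier to the minimum number of changes below it, subject to feasibility for these taxa. Initially the frontier is empty and $g=0$. A vertex $v$ is processed in three steps.

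1. Relax all coordinates that belong to children of copies of $v$.
2. Introduce the copies of $v$ as coordinates.
   - If $v$ has one child in the core, rename the coordinates from step 1.
   - If it has two, restrict $g$ to the tuples in which the two children of each copy of $v$ agree, and merge each such pair of coordinates.
   - If it has none, add $\pi(v)$ coordinates on which $g$ does not depend.
3. If $v$ has a child $w$ outside the core, add $\Phi_w$.

These steps account exactly for the edges leaving copies of $v$ and for the tree below $w$. They also preserve monotonicity. After the root is processed, $\min_s g(s)=\mathrm{OPT}(N,C)$ by Lemma 1.

By Lemma 4, steps 1 and 3 take total time $O(np^{L-1}\log n)$. In step 2 we rebuild the table only if $v$ has zero or two children in the core. At most $r$ vertices have none, and counting the edges of the core shows that at most $2r-1$ have two. Each rebuild takes time $O(p^L\log n)$, which is within the bound because $p\le n$. Finally, $r-d+1\le2^{r-d}$ gives $L\le2^r$. ∎

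## 7. Conclusion and future research

For unrestricted alphabets, the best exponent of $n$ for the PPS on binary networks with $r\ge1$ reticulations is exactly $2^r$, provided that the CNF-SAT hypothesis holds. Each additional reticulation thus doubles the exponent for the PPS, whereas it only doubles the number of trees to be scored for the SPS. The same exponent is an unconditional lower bound for exact linear programs whose constraints do not depend on the character. Restricting the input to normal, level-1 networks avoids neither bound.

Our instances use many states, and this is necessary because the PPS is fixed-parameter tractable in $r$ and $p$ together [11]. The results therefore concern the dependence on the alphabet and do not exclude fast algorithms for nucleotide data.

Two questions remain open. First, Theorem 4 gives exponent $2r$ on semi-simplex networks, while Theorem 2 only excludes fixed-parameter tractability there, unless FPT = W[1]. We do not know the best exponent at bounded depth. Secondly, the proof of Theorem 3 separates solutions whose weights differ by one. It says nothing about relaxations with a small relative gap, or about cutting planes generated for a particular character. Bounding the size of such relaxations would help to assess the branch-and-bound approach of [9].

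## References

[1] H. L. Bodlaender, C. Groenland, H. Jacob, M. Pilipczuk, M. Pilipczuk. On the complexity of problems on tree-structured graphs. IPEC 2022; arXiv:2206.11828.

[2] G. Braun, S. Pokutta, D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. STOC 2015.

[3] S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63 (2016).

[4] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms* 12 (2016).

[5] R. G. Downey, M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[6] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62 (2015).

[7] M. Fischer, L. van Iersel, S. Kelk, C. Scornavacca. On computing the maximum parsimony score of a phylogenetic network. *SIAM J. Discrete Math.* 29 (2015).

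[8] W. M. Fitch. Toward defining the course of evolution: minimum change for a specific tree topology. *Syst. Zool.* 20 (1971).

[9] M. Frohn. The parental parsimony problem on binary, tree-child phylogenetic networks. arXiv:2606.26919, 2026.

[10] K. T. Huber, V. Moulton. Phylogenetic networks from multi-labelled trees. *J. Math. Biol.* 52 (2006).

[11] L. van Iersel, M. Jones, C. Scornavacca. Improved maximum parsimony models for phylogenetic networks. *Syst. Biol.* 67 (2018).

[12] V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53 (2015).

[13] M. Kundu, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

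[15] M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM J. Comput.* 40 (2011).

[16] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.

[17] D. Sankoff. Minimal mutation trees of sequences. *SIAM J. Appl. Math.* 28 (1975).

[18] C. Scornavacca, M. Weller. Treewidth-based algorithms for the small parsimony problem on networks. *Algorithms Mol. Biol.* 17 (2022).

[19] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26 (1983).

[20] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43 (1991).
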